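\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cI}{\mathcal I}
\newcommand{\trel}{t_{\rm rel}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Coordinate Sampler: A Necessary and Sufficient Condition for Geometric Ergodicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when the coordinate sampler of Wu and Robert is geometrically ergodic. For every nonnegative $C^1$ potential and every positive refreshment rate, this happens if and only if an explicit Poincar\'e-type inequality holds. Up to universal factors, the best constant in that inequality equals the relaxation time plus the inverse refreshment rate. The restrictions on the refreshment rate in the original theorem disappear, as does the exclusion of tails lighter than Gaussian. All convex potentials with at least quadratic growth are covered, and the exponent two is optimal. For a large class of smooth targets we also characterise geometric ergodicity without refreshment.

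\medskip\noindent\textbf{Keywords:} Markov chain Monte Carlo; piecewise deterministic Markov processes; geometric ergodicity; Poincar\'e inequality
\end{abstract}

\section{Introduction}

Geometric ergodicity is the usual route to error bounds and central limit theorems in Markov chain Monte Carlo. For reversible chains it is equivalent to a spectral gap in $L^2$ \cite{RR}, so it can be proved or refuted with test functions. The equivalence fails for general non-reversible chains \cite{KM}. Samplers built on piecewise deterministic Markov processes (PDMPs) are non-reversible, and their convergence has mostly been studied through sufficient conditions.

Lyapunov functions were constructed for the bouncy particle sampler in \cite{DBD,DGM} and for the Zigzag sampler, with or without refreshment, in \cite{BRZ}. Hypocoercivity gives $L^2$ rates for these samplers \cite{ADNR,LW}, and for the forward event-chain process and variants of the Zigzag sampler \cite{EGHLM}. These rates require refreshment, a Poincar\'e inequality and some control of the Hessian. The coordinate sampler (CS), which moves along one axis at a time, was introduced by Wu and Robert \cite{WR}. Write $U$ for the potential and $\gamma$ for their refreshment rate $\lambda^{\rm ref}>0$. Their main result \cite[Theorem 4]{WR} is $V$-uniform ergodicity under regularity assumptions and one of the following conditions, with limits taken as $|x|\to\infty$:
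\begin{itemize}
\item[C.1] $|\nabla U|\to\infty$, $\limsup\|\nabla^2U\|\le\alpha_1$ and $\gamma>\sqrt{8\alpha_1}$;
\item[C.2] $\liminf|\nabla U|=2\alpha_2>0$, $\|\nabla^2U\|\to0$ and $\gamma<\alpha_2/(14d)$.
\end{itemize}
We know of no later improvement of this theorem.

In this article we improve it in three ways. First, for $\gamma>0$ we give a necessary and sufficient condition that involves only $\nabla U$, with a two-sided, dimension-free estimate of the rate. Second, we obtain explicit Lyapunov functions for every $\gamma$ while allowing an unbounded Hessian. This includes $\gamma=0$, for which Wu and Robert observed convergence in experiments, and we identify the obstruction that can arise there. Third, we apply the criterion to standard classes of targets. When the Hessian is bounded, it reduces to the ordinary Poincar\'e inequality. In general it does not: CS fails to be geometrically ergodic for some smooth log-concave targets.

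Section 2 recalls the sampler and two general convergence theorems. Section 3 states our results and compares CS with the Gibbs sampler. Section 4 treats the benchmark models of \cite{WR}, and Section 5 concludes. All proofs are in the supplementary material that follows the references.

\section{Background}
\subsection{The coordinate sampler}

Throughout, $U:\R^d\to[0,\infty)$ is $C^1$ and $\pi(dx)\propto e^{-U(x)}dx$ is a probability measure. Let $\mathcal V=\{\pm e_1,\dots,\pm e_d\}$ and $E=\R^d\times\mathcal V$. Let $\rho$ be the product of $\pi$ and the uniform law on $\mathcal V$. For $\gamma\ge0$ put
\begin{gather*}
\lambda(x,v)=\langle v,\nabla U(x)\rangle_++\gamma,\qquad \lambda^-(x,v)=\lambda(x,-v),\qquad a=\lambda+\lambda^-,\\
a_i(x)=a(x,\pm e_i)=|\partial_iU(x)|+2\gamma,\qquad \Lambda(x)=\sum_v\lambda(x,v)=\sum_ia_i(x).
\end{gather*}
CS is the PDMP on $E$ with the following characteristics.
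\begin{enumerate}
\item \textbf{Motion}: between events, $\dot x=v$ and $v$ is constant.
\item \textbf{Events}: they occur at rate $\lambda(x,v)$.
\item \textbf{Transitions}: at an event, the new velocity is $w$ with probability $\lambda(x,-w)/\Lambda(x)$.
\end{enumerate}
The speed is one and the rates are locally bounded, so the process does not explode. We write $P_t$ for its semigroup. The generator is
\begin{equation}\label{gen}
\cL f=Df+\lambda(Qf-f),\qquad Df=\langle v,\nabla_xf\rangle,\qquad Qf(x)=\sum_w\frac{\lambda(x,-w)}{\Lambda(x)}f(x,w),
\end{equation}
with $Qf(x)=0$ if $\Lambda(x)=0$. Note that $DU=\lambda-\lambda^-$ and that $Qf$ does not depend on $v$.

\subsection{Two notions of convergence}

Let $V:E\to[1,\infty]$ be Borel and finite almost everywhere, and let $\|\mu\|_V=\sup_{|f|\le V}|\mu(f)|$. We call CS \emph{$V$-uniformly ergodic} if, for some $\Gamma,\nu>0$,
\begin{equation}\label{VU}
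\|P_t(z,\cdot)-\rho\|_V\le\Gamma V(z)e^{-\nu t}\qquad\text{whenever }t\ge0,\ V(z)<\infty .
\end{equation}
Norms and inner products of functions, and norms of operators, refer to $L^2(\rho)$ unless marked otherwise. The \emph{relaxation time} is $\trel=\inf\{t:\|P_t-\rho\|\le e^{-1}\}$. We use one known theorem for each notion.

\begin{theorem}[Harris; see \cite{HM}]\label{harris}
Let $P$ be a Markov kernel and $V\ge1$ a finite function with $PV\le\theta V+M$, where $0<\theta<1$. Suppose that, for some $R>2M/(1-\theta)$, the measures $P(z,\cdot)$ with $V(z)\le R$ dominate a common nonzero measure. Then $P$ has a unique invariant law $\mu$, and $\|P^n(z,\cdot)-\mu\|_V\le\Gamma V(z)r^n$ for some $\Gamma<\infty$ and $r<1$.
\end{theorem}

\begin{theorem}[Wei \cite{Wei}]\label{wei}
Let $A$ generate a strongly continuous contraction semigroup on a complex Hilbert space. If $\|(A-i\omega)f\|\ge\Psi\|f\|$ for all real $\omega$ and all $f$ in the domain of $A$, then $\|e^{tA}\|\le5e^{-\Psi t}$.
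\end{theorem}

\section{Geometric ergodicity of the coordinate sampler}
\subsection{Theoretical results}

Let $\gamma>0$. For $g\in C_c(\R^d)$ and $h=(h_1,\dots,h_d)$ with $h_i\in C_c^1(\R^d)$, define
\[
\cI(g,h)=\frac1d\sum_{i=1}^d\int\Big(a_i\,(h_i-g)^2+\frac{(\partial_ih_i)^2}{a_i}\Big)d\pi .
\]
Let $C_*\in(0,\infty]$ be the least constant such that
\begin{equation}\label{P}
\Var_\pi(g)\le C_*\,\cI(g,h)\qquad\text{for all such }g,h.
\end{equation}
Each $h_i$ is differentiated only along its own axis, and $g$ is not differentiated at all.

\medskip\noindent\textbf{Assumptions}: Some statements use one of the following.
\begin{itemize}
\item[R] There are $p>d$ and $H\in L^p(\pi)$ such that $|\nabla U(y)-\nabla U(x)|\le H(x)|y-x|$ whenever $|y-x|\le1$.
\item[F] There is $\ell<\infty$ such that $\int_0^\ell a(x+tv,v)\,dt\ge1$ for all $(x,v)\in E$.
\end{itemize}
Assumption R holds if the Hessian is bounded. Assumption F is automatic if $\gamma>0$. For $\gamma=0$ it holds, for instance, if all $\partial_{ii}U$ are bounded below by a positive constant. It is analogous to the geometric control condition of kinetic theory \cite{HL}.

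\begin{theorem}\label{main}
Let $\gamma>0$. The following are equivalent:
\begin{enumerate}
\item[(i)] CS is $V$-uniformly ergodic for some $V$;
\item[(ii)] $\trel<\infty$;
\item[(iii)] $C_*<\infty$.
\end{enumerate}
If they hold for one $\gamma>0$, they hold for all $\gamma>0$. Moreover,
\begin{equation}\label{rate}
\frac{C_*}{9}\le\trel+\frac1\gamma\le110\,C_*,\qquad \|P_t-\rho\|\le5e^{-t/(40C_*)} .
\end{equation}
Under Assumption R, the function $V$ in (i) can be chosen locally bounded, so that \eqref{VU} holds from every starting point.
\end{theorem}

That (ii) implies (i) with an almost everywhere finite $V$ is a general fact \cite{KM}. The new content lies in the converse, the criterion \eqref{P} and the estimate \eqref{rate}.

\medskip\noindent\textbf{Conditions}: The following can be checked directly on $U$. Limits are again taken as $|x|\to\infty$.
\begin{itemize}
\item[D.1] $U$ is $C^2$, $\liminf|\nabla U|>0$ and $\|\nabla^2U\|/|\nabla U|^2\to0$.
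\item[D.2] There is a $C^1$ vector field $b$, with all $b_i$ and $\partial_ib_i$ bounded, such that
\[
\liminf\frac{\langle b,\nabla U\rangle-\operatorname{div}b}{1+\sum_ib_i^2|\partial_iU|}>0 .
\]
\item[D.3] $U$ is convex and $\liminf U(x)/|x|^2>0$.
\end{itemize}
A \emph{trap} is an affine space $x+\operatorname{span}\{e_i:i\in S\}$, with $\emptyset\ne S\subsetneq\{1,\dots,d\}$, on which $\partial_iU\,\partial_jU$ vanishes for all $i\in S$ and $j\notin S$.

\begin{theorem}\label{explicit}
Suppose that D.1 holds, and let $0<\alpha<1$.
\begin{enumerate}
\item[(a)] For every $\gamma>0$, CS is $e^{\alpha U}$-uniformly ergodic. If the Hessian is bounded, it is also $V$-uniformly ergodic with $V$ a constant multiple of $e^{U/2}/\sqrt{\lambda^-}$.
\item[(b)] If $\gamma=0$ and Assumption F holds, CS is $e^{\alpha U}$-uniformly ergodic if and only if there is no trap.
\end{enumerate}
\end{theorem}

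Each of C.1 and C.2 implies D.1 and a bounded Hessian, and $e^{U/2}/\sqrt{\lambda^-}$ is the weight used in \cite{WR}. Part (a) therefore contains \cite[Theorem 4]{WR}. The next theorem needs no second derivatives.

\begin{theorem}\label{first}
Let $\gamma>0$.
\begin{enumerate}
\item[(a)] Each of D.2 and D.3 implies $C_*<\infty$.
\item[(b)] For every $p\in(1,2)$ there is a smooth convex $U$ on $\R^2$, with $U(x)\ge|x|^p$, such that $C_*=\infty$. For this target CS is not $V$-uniformly ergodic for any $V$ or any $\gamma>0$.
\end{enumerate}
\end{theorem}

For example, the choice $b=x/\sqrt{1+|x|^2}$ shows that D.2 holds whenever
\begin{equation}\label{cone}
\liminf\frac{\langle x,\nabla U\rangle}{|x|(1+|\nabla U|)}>0 ,
\end{equation}
a condition of the kind used for Metropolis algorithms in \cite{JH}.

\subsection{A comparison between Gibbs and coordinate samplers}

Let $C_P\in(0,\infty]$ be the least constant such that $\Var_\pi(g)\le C_P\int|\nabla g|^2d\pi$ for all $g\in C_c^1$.

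\begin{theorem}\label{smooth}
Let $\gamma>0$, and let $U$ be $C^2$ with $\nabla^2U\succeq-LI$ and $\partial_{ii}U\le L$ for all $i$. Then
\[
\tfrac14\,\gamma\,d\,C_P\le\trel\le220\,\frac{(\gamma+\sqrt L)^2}{\gamma}\,d\,C_P .
\]
Suppose further that $d\ge2$ and that $\pi$ is Gaussian, with a precision matrix $A$ having unit diagonal and least eigenvalue $m_A$. Then $\trel\ge d/(36m_A)$ for every $\gamma>0$, and $\trel\le880\,d/m_A$ for $\gamma=1$.
\end{theorem}

Thus, for a bounded Hessian, CS is geometrically ergodic exactly when $C_P<\infty$. For $\gamma\ge\sqrt L$ the two bounds agree up to a universal factor, target by target. In the Gaussian case the random-scan Gibbs sampler has spectral gap $m_A/d$ \cite{Amit}, while CS in equilibrium has $\gamma+\mathbb E N_+$ events per unit time, with $N$ standard normal. Optimally tuned CS therefore needs as many events to relax as the Gibbs sampler needs updates, up to universal factors.

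\section{Examples}

We consider the models simulated in \cite{WR}, adding a constant to $U$ where needed to make it nonnegative. With the settings used there, none of them is covered by \cite[Theorem 4]{WR}.

\medskip\noindent\textbf{Banana-shaped distribution}: Here $U=(x_1-1)^2+\kappa w^2$, with $w=x_2-x_1^2$ and $\kappa>0$, and the Hessian is unbounded. Take $b_1=x_1/(1+x_1^2)$ and $b_2=2x_1b_1+\tanh w$. The numerator in D.2 is at least
\[
\big[2(x_1-1)b_1-\partial_1b_1-1\big]+2\kappa w\tanh w .
\]
The bracket is bounded and tends to $1$ as $|x_1|\to\infty$. The denominator is $O(1+|w|)$, so D.2 holds. Assumption R holds because $\pi$ has all moments. Hence CS is geometrically ergodic from every point, for every $\gamma>0$.

\medskip\noindent\textbf{Gaussian distributions without refreshment}: Let $U=\frac12x^TAx$ with $A$ positive definite, and $\gamma=0$. Both D.1 and F hold. On an affine space with direction set $S$, each $\partial_iU$ with $i\in S$ is nonzero on a dense subset. A trap thus forces $A_{ij}=0$ for $i\in S$, $j\notin S$. Conversely, if these entries vanish, then $\operatorname{span}\{e_i:i\in S\}$ is a trap. So CS is $e^{\alpha U}$-uniformly ergodic if and only if the coordinates cannot be split into two independent groups. This holds for the models MVN1 and MVN2 of \cite{WR}. It fails for the standard Gaussian when $d\ge2$.

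\medskip\noindent\textbf{Bayesian logistic model}: Under a flat prior, $U$ is convex with bounded gradient and Hessian. For $d\ge2$ the Hessian does not tend to zero on the hyperplane orthogonal to a nonzero covariate. If the posterior is proper, convexity gives $\langle x,\nabla U\rangle\ge U(x)-U(0)\ge c|x|-C$ with $c>0$. Then \eqref{cone} and R hold, and CS is geometrically ergodic from every point, for every $\gamma>0$.

\medskip\noindent\textbf{Log-Gaussian Cox process}: Here $U$ is a strongly convex quadratic plus $s\sum_ke^{x_k}$, so the Hessian is unbounded. For large $|x|$ we have $|\nabla U|\ge c|x|$ and $se^{x_k}\le|\partial_kU|+C|x|$. Hence $\|\nabla^2U\|=O(|\nabla U|)$, and Theorem \ref{explicit}(a) applies.

\section{Conclusion}

With positive refreshment, the single inequality \eqref{P} decides whether CS is geometrically ergodic, and it determines $\trel+1/\gamma$ up to universal factors. The refreshment rate affects the speed of convergence but not its geometric character. Without refreshment, our characterisation is limited to targets satisfying D.1 and F, and it gives no explicit rate. Removing these limitations, in particular for the banana-shaped target with $\gamma=0$, remains open.

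\bigskip
\centerline{\bf Supplementary material}

\section{Proof of Theorem \ref{main}}

Unspecified positive constants $c,C$ may depend on $U$, $d$ and $\gamma$, but not on test functions. We write
\[
Jf(x,v)=f(x,-v),\qquad \|u\|_a^2=\int a|u|^2d\rho,\qquad \partial_i^*b=b\,\partial_iU-\partial_ib .
\]
The rate of jumps from $v$ to $w$ is $q(x;v,w)=\lambda(x,v)\lambda(x,-w)/\Lambda(x)$, taken to be $0$ where $\Lambda=0$. We fix smooth compactly supported cutoffs $0\le\chi_n\le1$, equal to one for $|x|\le n$, with $|\nabla\chi_n|\le1/n$.

The proof rests on seven lemmas. The first three allow $\gamma=0$. The symmetry in Lemma \ref{basic} is familiar for PDMP samplers \cite{AL}.

\begin{lemma}\label{basic}
The law $\rho$ is invariant and $P_t^*=JP_tJ$. If $f$ is in the domain of the generator in $L^1(\rho)$, then \eqref{gen} holds in the sense of distributions. The space $C_c^1(E)$ is a core in $L^2(\rho)$, and every $f$ in the $L^2$ domain satisfies
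\begin{equation}\label{energy}
\|f-Qf\|_a^2\le-2\operatorname{Re}\langle\cL f,f\rangle .
\end{equation}
\end{lemma}

\begin{proof}
Consider a path from $x$ to $y$ with velocities $v_0,\dots,v_n$ and events at $x_1,\dots,x_n$. Its density with respect to the event times is
\begin{equation}\label{path}
\exp\Big(-\int\lambda\Big)\prod_{k=1}^nq(x_k;v_{k-1},v_k),
\end{equation}
the integral being taken along the path. We have $U(x)+\int\lambda=U(y)+\int\lambda^-$ and $q(\cdot\,;v,w)=q(\cdot\,;-w,-v)$. Reversing the paths gives $\langle P_tf,h\rangle=\langle f,JP_tJh\rangle$ for bounded $f,h$, and $h=1$ gives invariance. So $P_t$ is a contraction semigroup on $L^1$ and $L^2$, strongly continuous by density of $C_c$.

By Dynkin's formula, $C_c^1$ lies in both domains. For $f$ in the $L^1$ domain and $h\in C_c^1$, duality gives $\langle\cL f,h\rangle=\langle f,J\cL Jh\rangle$, which is the weak form of \eqref{gen}. If $f$ is in the $L^2$ domain, the expression \eqref{gen} sends $\chi_nf$ to $\chi_n\cL f+fD\chi_n$, which tends to $\cL f$. The jump part has locally bounded coefficients, so mollifications of $\chi_nf$ converge to it in graph norm. Hence $C_c^1$ is a core.

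For $f\in C_c^1$ and $g=Qf$, integration by parts gives
\[
2\operatorname{Re}\langle\cL f,f\rangle=\int\big(-\lambda|f-g|^2+\lambda|g|^2-\lambda^-|f|^2\big)d\rho .
\]
Since $\sum_v\lambda=\sum_v\lambda^-$ and $\sum_v\lambda^-(f-g)=0$, this equals $-\|f-g\|_a^2$. Fatou's lemma gives \eqref{energy} on the whole domain.
\end{proof}

The passage from admissible paths to small sets in the next lemma follows the approach of \cite{BRZ}.

\begin{lemma}\label{small}
Suppose that $\gamma>0$, or that $\gamma=0$, $U(x)\to\infty$ and there is no trap. For each compact $K\subset E$ and each sufficiently large $t$, the measures $P_t(z,\cdot)$, $z\in K$, dominate a common nonzero measure.
\end{lemma}

\begin{proof}
Call a path \emph{admissible} if its segments have positive lengths and $q>0$ at each event. We first show that any state can be joined to any other by such a path. This is clear for $\gamma>0$, so let $\gamma=0$.

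An \emph{$i$-line} is a line parallel to $e_i$. Since $U\to\infty$, the velocity can be reversed arbitrarily far out in either direction on such a line. So all states moving along one line communicate. For $i\ne j$, let $G_{ij}$ be the open set $\{\partial_iU\,\partial_jU\ne0\}$. Call an $i$-line and a $j$-line \emph{adjacent} if they meet in $G_{ij}$. An admissible path can pass from one to the other by arriving uphill and leaving downhill. It therefore suffices to show that this graph of lines is connected.

Choose a component whose set $S$ of directions has the least cardinality. It lies in an affine space $\Pi=x+\operatorname{span}\{e_i:i\in S\}$. Let $O_i$ be the union of its $i$-lines, so that $O_i=\emptyset$ for $i\notin S$.

Each $O_i$ is open in $\Pi$. This is trivial if $|S|=1$. Otherwise, any line of the component ends a chain of adjacent lines whose intermediate members use every direction in $S$. Small changes in the signed distances between successive intersection points keep these points in the sets $G_{jk}$. They produce all small translates of the last line within $\Pi$.

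We have $O_i\cap G_{ij}=O_j\cap G_{ij}$ for all $i\ne j$. Since $G_{ij}$ is open, the same identity holds for the boundaries $\partial O_i$ relative to $\Pi$. Each $\partial O_i$ is a union of $i$-lines, so these lines, over all $i\in S$, form a union of components. By minimality, any such component has direction set $S$. The preceding paragraph would then give $\partial O_i$ an interior point, which is impossible for the boundary of an open set. Hence $O_i=\Pi$ for $i\in S$, and $\Pi\cap G_{ij}=\emptyset$ for $i\in S$, $j\notin S$. As there is no trap, $\Pi=\R^d$ and the graph is connected.

Now let $\gamma\ge0$. By concatenation, any $z$ is joined to any $z'$ by an admissible path using all $2d$ velocities. The linear map sending its durations $(t_k)$ to $(\sum t_kv_k,\sum t_k)$ is onto $\R^{d+1}$. The density \eqref{path} is bounded below for nearby starting points and durations. So there are neighbourhoods $N\ni z$ and $N'\ni z'$, an open interval $I\subset(0,\infty)$ and $c>0$ such that
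\[
P_t(y,\cdot)\ge c\,{\rm Leb}|_{N'}\qquad(y\in N,\ t\in I).
\]
Apply this with $z=z'$, and shrink both neighbourhoods to a common one, $N_*$. The intervals $nI$ cover a half-line, so $P_t(y,\cdot)\ge c_t\,{\rm Leb}|_{N_*}$ on $N_*$ for all large $t$, with $c_t>0$. Finally, cover $K$ by finitely many neighbourhoods, from each of which $N_*$ is reached at some fixed time with probability bounded below.
\end{proof}

\begin{lemma}\label{drift}
In the setting of Lemma \ref{small}, let $V\ge1$ be finite almost everywhere and tend to infinity with $|x|$. Suppose that $P_{t_0}V\le\theta V+M$ for some $t_0>0$ and $\theta<1$, and that $P_sV\le CV$ for $s\le t_0$. Then CS is $V$-uniformly ergodic.
\end{lemma}

\begin{proof}
The set $\{V<\infty\}$ is absorbing, and $P_{nt_0}V\le\theta V+M/(1-\theta)$ for all $n\ge1$. Sublevel sets of $V$ are bounded. By Lemma \ref{small}, Theorem \ref{harris} applies to $P_{nt_0}$ on $\{V<\infty\}$ for large $n$, and the invariant law is $\rho$. The bound on $P_sV$ covers the intermediate times.
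\end{proof}

For the rest of this section $\gamma>0$. The next proof begins by bounding the singular value gap of $\cL$, a quantity introduced in \cite{Ch} and related to relaxation times in \cite{EL}. It then uses $J$ to control all frequencies.

\begin{lemma}\label{upper}
We have $1/\gamma\le2C_*$ and $\|P_t-\rho\|\le5e^{-t/(40C_*)}$.
\end{lemma}

\begin{proof}
We may assume $C_*<\infty$. At a minimiser of $U+\delta\sqrt{1+|x|^2}$ we have $|\nabla U|\le\delta$. In \eqref{P}, take $h=0$ and let $g$ concentrate at this point. Letting $\delta\to0$ gives $1\le2\gamma C_*$. In particular $1/a\le C_*$.

Let $f\in C_c^1(E)$ be complex, and put $g=Qf$ and $u=f-g$. Apply \eqref{P} to real and imaginary parts, once with $h_i=f(\cdot,e_i)$ and once with $h_i=f(\cdot,-e_i)$, and average. Since $Df=\lambda u+\cL f$,
\[
\Var_\pi(g)\le C_*\int\Big(a|u|^2+\frac{|Df|^2}a\Big)d\rho\le3C_*\|u\|_a^2+2C_*^2\|\cL f\|^2 .
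\]
Put $\sigma=\|f-\rho(f)\|$. By \eqref{energy} and $\|u\|^2\le C_*\|u\|_a^2$,
\[
\sigma^2\le2\Var_\pi(g)+2\|u\|^2\le16C_*\|\cL f\|\sigma+4C_*^2\|\cL f\|^2 .
\]
Hence $\sigma\le17C_*\|\cL f\|$. This extends to the domain by Lemma \ref{basic}.

Now let $f$ be in the domain, with $\rho(f)=0$ and $\|f\|=1$. Suppose that $\varepsilon=\|(\cL-i\omega)f\|\le1/(40C_*)$ for a real $\omega$. By \eqref{energy}, $u=f-Qf$ satisfies $\|u\|^2\le2C_*\varepsilon$. The functions $f$ and $u$ have the same odd part in $v$, so
\[
\langle f,Jf\rangle\ge1-2\|u\|^2\ge\tfrac9{10}.
\]
Since $\cL^*=J\cL J$, the number $\langle\cL f,Jf\rangle$ is real. Taking the imaginary part of $\langle(\cL-i\omega)f,Jf\rangle$ gives $|\omega|\le10\varepsilon/9$. Therefore
\[
1\le17C_*\|\cL f\|\le17C_*\cdot\tfrac{19}9\varepsilon\le\tfrac{323}{360},
\]
a contradiction. Theorem \ref{wei} thus applies on the mean-zero functions with $\Psi=1/(40C_*)$.
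\end{proof}

\begin{lemma}\label{lower}
Suppose that $\trel<\infty$. For $g,h$ as in \eqref{P}, regard $h$ as a function on $E$ by $h(x,\pm e_i)=h_i(x)$. Then
\[
\Var_\rho(h)\le8\,\trel\,\cI(g,h),\qquad\text{and hence}\qquad C_*\le9(\trel+1/\gamma).
\]
\end{lemma}

\begin{proof}
Let $\sigma^2=\Var_\rho(h)$ and $f=\int_0^\infty P_t(h-\rho(h))\,dt$. Then $-\cL f=h-\rho(h)$, and submultiplicativity gives $\|f\|\le2\trel\sigma$. By \eqref{energy}, $u=f-Qf$ satisfies $\|u\|_a^2\le4\trel\sigma^2$.

The function $Dh-hDU$ is odd in $v$, hence orthogonal to $Qf$. Using also $\sum_v\lambda^-u=0$, we obtain
\[
\sigma^2=\langle f,Dh-hDU\rangle+\langle\lambda u,h\rangle
=\langle u,Dh+\lambda^-(h-g)\rangle\le\|u\|_a\sqrt{2\cI(g,h)} .
\]
This proves the first claim. Since $\|h-g\|^2\le\cI(g,h)/(2\gamma)$, it follows that
\[
C_*\le\Big(\sqrt{8\trel}+1/\sqrt{2\gamma}\Big)^2\le9(\trel+1/\gamma).\qedhere
\]
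\end{proof}

\begin{lemma}\label{local}
Suppose that, for some cube $B$ and all $g,h$ as in \eqref{P},
\begin{equation}\label{hardy}
\int g^2d\pi\le C\,\cI(g,h)+C\int_Bg^2d\pi .
\end{equation}
Then $C_*<\infty$.
\end{lemma}

\begin{proof}
Let $\bar g$ be the Lebesgue average of $g$ on $B$, and let $E_i$ average over the $i$th coordinate in $B$. The Efron--Stein inequality and the Poincar\'e inequality on an interval give
\[
\int_B(g-\bar g)^2dx\le\sum_i\int_B(g-E_ih_i)^2dx\le C\sum_i\int_B\big((g-h_i)^2+(\partial_ih_i)^2\big)dx .
\]
On $B$, the density of $\pi$ and the $a_i$ are bounded above and away from zero. So $\int_B(g-\bar g)^2d\pi\le C\cI(g,h)$. Apply \eqref{hardy} to $g-\bar g\chi_n$ and $h_i-\bar g\chi_n$, and let $n\to\infty$.
\end{proof}

For reversible diffusions, a Lyapunov function and a local inequality yield a Poincar\'e inequality \cite{BBCG}. We follow that plan. In place of reversibility we use a Riccati inequality for the relative difference of the Lyapunov function at opposite velocities.

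\begin{lemma}\label{necessary}
If CS is $V$-uniformly ergodic, then $C_*<\infty$.
\end{lemma}

\begin{proof}
By \eqref{VU}, $\rho(V)<\infty$ and $P_tV\le\Gamma e^{-\nu t}V+\rho(V)$. Choose $r$ with $\pi(|x|\le r)\ge1/2$. The process cannot reach this ball by time $|x|-r-1$, so \eqref{VU} also shows that $V\to\infty$ with $|x|$.

Choose $t_0\ge1$ with $\Gamma e^{-\nu t_0/2}\le1$, and set $W=\int_0^{t_0}e^{\nu t/2}P_tV\,dt$. Then $W\ge1$, $W\to\infty$ with $|x|$, and $W$ is in the $L^1$ domain, with
\[
\cL W+\tfrac\nu2W=e^{\nu t_0/2}P_{t_0}V-V\le C .
\]
So $\cL W\le-kW$ almost everywhere, where $k=\varepsilon-C\mathbf 1_B$, $\varepsilon=\min(\nu/4,\gamma/2)$ and $B$ is a large cube.

Fix $i$, omit it from the notation, and write a prime for $\partial_i$. Put $W_\pm=W(\cdot,\pm e_i)$ and $\lambda_\pm=\lambda(\cdot,\pm e_i)$. By Lemma \ref{basic}, the weak derivatives $W_\pm'$ are locally integrable and
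\begin{equation}\label{two}
\pm W_\pm'\le(\lambda_\pm-k)W_\pm-\lambda_\pm QW .
\end{equation}
Define
\[
b=\frac{W_+-W_-}{W_++W_-},\qquad s=\frac{W_++W_-}{2\,QW},\qquad n=\lambda_+(1-b)+\lambda_-(1+b)=a-bU' .
\]
Then $|b|\le1$, $s>0$ and $n\ge0$. The definition of $Q$ says that
\begin{equation}\label{balance}
\sum_i(s_in_i-a_i)=0 .
\end{equation}
The chain rule gives $b'=2(W_+'W_--W_+W_-')/(W_++W_-)^2$, which is locally integrable. By \eqref{two}, $2b'\le(a-2k)(1-b^2)-n/s$. Consequently
\[
2\partial^*b\ge a-2n+\frac ns+ab^2+2k(1-b^2).
\]
Multiply by $h_i^2$, sum over $i$, and add $g^2$ times \eqref{balance} to the right side. Since $h^2/s+sg^2\ge2hg$, each index satisfies
\begin{align*}
(a-2n+n/s)h^2+(sn-a)g^2&\ge a(h^2-g^2)-2nh(h-g)\\
&=-a(h-g)^2+2U'bh(h-g).
\end{align*}
Integrate against $\pi$, using $\int h^2\partial^*b\,d\pi=2\int bhh'\,d\pi$ and $|U'|\le a$. We get
\[
\sum_i\int\big(ab^2+2k(1-b^2)\big)h^2d\pi\le\sum_i\int\big(4bhh'+a(h-g)^2+2a|bh||h-g|\big)d\pi .
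\]
Now $4bhh'\le\frac14ab^2h^2+16h'^2/a$ and $2a|bh||h-g|\le\frac14ab^2h^2+4a(h-g)^2$. Therefore
\[
\sum_i\int\big(\tfrac12a_ib_i^2+2k(1-b_i^2)\big)h_i^2\,d\pi\le16\,d\,\cI(g,h).
\]
Because $a_i/2\ge\gamma\ge2\varepsilon$, the coefficient of $h_i^2$ is at least $2\varepsilon-2C\mathbf 1_B$. Together with $\|h-g\|^2\le\cI(g,h)/(2\gamma)$, this gives \eqref{hardy}. Lemma \ref{local} concludes.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}]
Lemmas \ref{upper} and \ref{lower} give the equivalence of (ii) and (iii). They also give \eqref{rate}, since $40(1+\log5)+2<110$. Lemma \ref{necessary} shows that (i) implies (iii). Changing $\gamma>0$ multiplies each $a_i$ by a factor bounded above and away from zero, so (iii) does not depend on $\gamma$.

It remains to construct $V$ under (ii). Fix $t_0>0$ such that $P=P_{t_0}$ satisfies $\|P-\rho\|\le1/4$. Suppose that $V_0\ge1$ tends to infinity with $|x|$ and satisfies $PV_0\le\theta V_0+M$ with $\theta<1$. Then $V=\int_0^\infty e^{-s}P_sV_0\,ds$ has the same properties, and $P_sV\le e^sV$. If $V_0$ is integrable, so is $V$. If $V_0$ is locally bounded, so is $V$, because $P_{s+nt_0}V_0\le P_sV_0+M/(1-\theta)$ and the speed is one. By Lemma \ref{drift}, it suffices to find such a $V_0$.

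\emph{General case.} Choose $W_0\in L^2(\rho)$ with $W_0\ge1$ and $W_0\to\infty$. Put $M=2\|W_0\|$ and $W_{n+1}=W_0+2(PW_n-M)_+$. This sequence is increasing. If $\|W_n\|\le M$, then $(PW_n-M)_+\le|PW_n-\rho(W_n)|$, so $\|W_{n+1}\|\le M$. The limit $V_0$ thus lies in $L^2(\rho)$ and satisfies $V_0\ge W_0$ and $PV_0\le V_0/2+M$.

\emph{Under Assumption R.} Choose $r$ with $\pi(|x|>r)\le1/16$, so that $\|\mathbf 1_{|x|>r}P\|\le1/2$. Put
\[
u_n=(\mathbf 1_{|x|>r}P)^n1,\qquad \tilde u_n=(\mathbf 1_{|x|>r+1}P)^n1 .
\]
These are the probabilities of being outside the respective balls at all times $0,t_0,\dots,(n-1)t_0$, and $\|u_n\|\le2^{-n}$.

Fix $z=(x,v)$ and $\delta\le1$. Let $\mu$ be uniform on $\{y:|y-x|\le\delta\}\times\{v\}$. Then $d\mu/d\rho\le C_x\delta^{-d}$, where $C_x$ denotes a locally bounded function of $x$. By invariance, $\mu P_t$ obeys the same bound.

Run one process from $z$ and another from $\mu$. Until they separate, let them make each velocity jump together at the smaller of their two rates, and alone at the remaining rates. Before separation their positions differ by a constant vector of length at most $\delta$. Each $q(x;v,w)$ has bounded partial derivatives in the variables $(\lambda(x,v'))_{v'\in\mathcal V}$, so it is a Lipschitz function of $\nabla U(x)$. The separation rate is therefore at most $C\delta H$, evaluated at the second process. By H\"older's inequality, $\mu P_t(H)\le C_x\delta^{-d/p}$. Hence
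\[
\tilde u_n(z)\le\mu(u_n)+C_xn\delta^{1-d/p}\le C_x\big(\delta^{-d/2}2^{-n}+n\delta^{1-d/p}\big).
\]
Take $\delta=2^{-n/d}$. Since $p>d$, the function $V_0=\sum_{n\ge0}\theta^{-n}\tilde u_n$ is locally bounded for some $\theta<1$. It tends to infinity, because $\tilde u_n=1$ for $|x|>r+1+nt_0$. For $|x|>r+1$ we have $PV_0=\theta(V_0-1)$, and $PV_0$ is bounded for $|x|\le r+1$. This gives the required drift inequality.
\end{proof}

\section{Proof of Theorem \ref{explicit}}

If $\gamma=0$, a process started in a trap with a velocity parallel to it never leaves it. A trap is a null set, so convergence to $\rho$ fails from such a point. This proves necessity in (b). The remaining claims follow from a drift inequality, which we prove for all $\gamma\ge0$ under D.1 and F. As in \cite{DBD,BRZ,DGM}, the Lyapunov function is $e^{\alpha U}$ times a factor depending on the velocity.

Choose $R$ and $c_0>0$ with $|\nabla U|\ge c_0$ for $|x|\ge R$. Following the steepest descent curve at unit speed and using $U\ge0$ gives $U(x)\ge c_0(|x|-R)$. Thus $U\to\infty$, and Lemmas \ref{small} and \ref{drift} are available.

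Put $m=(1-\alpha)\lambda+\alpha\lambda^-$. Then
\[
\cL(e^{\alpha U}\phi)=e^{\alpha U}\mathcal A\phi,\qquad \mathcal A\phi=D\phi+\lambda Q\phi-m\phi .
\]
Our functions will be locally bounded, and locally Lipschitz along each line of motion. Inequalities for their derivatives hold almost everywhere on every such line, which suffices for Dynkin's formula.

\medskip\noindent\textbf{Step 1: the velocity factor.} Let $M=2/(1-\alpha)$ and, for $\varepsilon\in(0,1)$,
\[
\psi=\min\Big\{M,\ \frac{\lambda+\varepsilon\max(\Lambda,c_0)}m\Big\},
\]
with $\psi=M$ where $m=0$. This function is locally Lipschitz, and $\varepsilon\le\psi\le M$. With $m^-=Jm$ we have
\[
mm^--\lambda\lambda^-=\alpha(1-\alpha)(DU)^2,\qquad\sum_vm^-=\Lambda,\qquad\alpha\lambda^-\le m\le\Lambda .
\]
For $|x|\ge R$ we have $\Lambda\ge c_0$, and so
\[
Q\psi\le\sum_{v:\,m>0}\frac{\lambda^-(\lambda+\varepsilon\Lambda)}{\Lambda m}\le1-2\alpha(1-\alpha)\frac{|\nabla U|^2}{\Lambda^2}+\frac{2d\varepsilon}\alpha .
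\]
The ratio $|\nabla U|/\Lambda$ is bounded away from zero there. Fix $\varepsilon$ so small that $Q\psi\le1$ for $|x|\ge R$.

\medskip\noindent\textbf{Step 2: drift proportional to $a$.} Let $|x|>R$. On $\{\psi=M\}$ we have $D\psi=0$ almost everywhere on each line, so
\[
\mathcal A\psi\le\lambda-Mm=-\lambda-M\alpha\lambda^-\le-\alpha a .
\]
On $\{\psi<M\}$ we have $m>\varepsilon\Lambda/M$. Hence $|D\psi|\le C\|\nabla^2U\|/\Lambda=o(\Lambda)$ by D.1, and $\mathcal A\psi\le D\psi-\varepsilon\Lambda$. Since $a\le\Lambda$, there is $c_1>0$ such that
\begin{equation}\label{adrift}
\mathcal A\psi\le-c_1a\qquad\text{outside a compact set.}
\end{equation}

\medskip\noindent\textbf{Step 3: uniform drift.} Let
\[
\vartheta(x,v)=\int_0^\infty\exp\Big(-\int_0^ta(x+sv,v)\,ds\Big)dt .
\]
By F, $0\le\vartheta\le2\ell$. Also $D\vartheta=a\vartheta-1$, so $\mathcal A\vartheta\le4\ell a-1$. The function $\phi=\psi+c_1\vartheta/(4\ell)$ is bounded and at least $\varepsilon$. It satisfies $\mathcal A\phi\le-c_1/(4\ell)$ outside a compact set, and $\mathcal A\phi$ is locally bounded. So $V=e^{\alpha U}\phi/\varepsilon$ satisfies $\cL V\le-cV+C$, and $P_tV\le e^{-ct}V+C/c$. Since $V$ is comparable to $e^{\alpha U}$, Lemma \ref{drift} gives $e^{\alpha U}$-uniform ergodicity.

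\medskip\noindent\textbf{Step 4: the weight of \cite{WR}.} Let $\gamma>0$, $\alpha=1/2$ and $\|\nabla^2U\|\le L$. Put $r=(1+(DU)_-/K)^{-1/2}\le1$, where $(\cdot)_-$ is the negative part and $K>0$. Then $|Dr|\le Lr/(2K)$. Also $\lambda(1/r-1)\le\gamma a/(2K)$, since $\lambda=\gamma$ wherever $r<1$. Outside a compact set, \eqref{adrift} gives
\[
\frac{\mathcal A(r\psi)}r\le\mathcal A\psi+\frac{ML}{2K}+\lambda\Big(\frac1r-1\Big)Q\psi\le-c_1a+\frac{ML+\gamma a}{2K}.
\]
As $a\ge2\gamma$, this is at most $-c_1\gamma$ for large $K$. The function $e^{U/2}r\psi$ is comparable to $e^{U/2}/\sqrt{\lambda^-}$. It is bounded away from zero and tends to infinity, because $|\nabla U|^2\le2LU$. Lemma \ref{drift} applies to a multiple of it. \qed

\section{Proof of Theorem \ref{first}}

\textbf{Condition D.2.} Put $\beta_i=\partial_i^*b_i$ and $\omega=1+\sum_ia_ib_i^2$. By D.2, $\sum_i\beta_i\ge c\,\omega-C\mathbf 1_B$ for some cube $B$. Since $b_i$ and $\partial_ib_i$ are bounded and $a_i\ge2\gamma$, we have $|\beta_i|\le Ca_i$ and $\beta_i^2\le Ca_i\omega$.

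Write $h_i=g+r_i$ in the identity $\int\beta_ih_i^2d\pi=2\int b_ih_i\partial_ih_i\,d\pi$. By the Cauchy--Schwarz inequality,
\begin{align*}
\sum_i\int\beta_ig^2d\pi&=\sum_i\int\big(2b_ig\,\partial_ih_i-2\beta_igr_i+2b_ir_i\,\partial_ih_i-\beta_ir_i^2\big)d\pi\\
&\le C\Big(\int\omega g^2d\pi\Big)^{1/2}\cI(g,h)^{1/2}+C\,\cI(g,h).
\end{align*}
Young's inequality gives \eqref{hardy}, and Lemma \ref{local} gives $C_*<\infty$.

\medskip\noindent\textbf{Condition D.3.} Convexity gives $\langle x,\nabla U(x)\rangle\ge\langle y,\nabla U(x)\rangle+U(x)-U(y)$. Taking for $y$ a unit vector along $\nabla U(x)$ yields
\[
\langle x,\nabla U\rangle\ge|\nabla U|+U-C .
\]
Let $b=x/(1+|x|^2)$. The numerator in D.2 is at least $(|\nabla U|+U)/(1+|x|^2)-o(1)$. The denominator is at most $1+|\nabla U|/(1+|x|^2)$. So D.3 implies D.2.

\medskip\noindent\textbf{The counterexample.} We build a narrowing ridge along the diagonal. Since $p<2$, we can choose $\beta$ with $2(p-1)<\beta<p$. Put
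\[
R_k=2^k,\quad A_k=R_k^{p-1},\quad B_k=R_k^\beta,\quad s=\frac{x_1+x_2}{\sqrt2},\quad y=\frac{x_1-x_2}{\sqrt2}.
\]
Let $\Phi$ be smooth, convex and nondecreasing, with $\Phi(t)=t_+$ for $|t|\ge1$. Define
\[
U=(1+s^2)^{p/2}+(1+y^2)^{p/2}+\sum_{k\ge1}\Phi\Big(A_k(s-R_k)+\sqrt{1+B_k^2y^2}\Big).
\]
The sum is locally finite because $\beta<p$. So $U$ is smooth and convex, and $U\ge|s|^p+|y|^p\ge|x|^p$.

Let $n$ be large, and consider the rectangle $R_n\le s\le R_n+1$, $|y|\le1$. Constants below do not depend on $n$. The argument of $\Phi$ is at least $1$ for $k\le n$. For $k>n$ it is at most $-R_k^p/4+1+R_k^\beta\le-1$. So on the rectangle $U=U_1(s)+U_2(y)$, where $|U_1'|\le CA_n$ and
\[
U_2(y)=(1+y^2)^{p/2}+\sum_{k\le n}\sqrt{1+B_k^2y^2}.
\]
This even convex function satisfies $|U_2'|\le CB_n$. Moreover $U_2''\ge B_n^2/3$ for $|y|\le1/B_n$, and $|U_2'|\ge B_n/2$ for $|y|\ge1/B_n$. The probability measure $\mu_n\propto e^{-U_2}dy$ on $[-1,1]$ therefore has density at most $CB_n$, and it gives mass at least $1/2$ to $[-1/2,1/2]$.

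We have $a_i=2\gamma+|U_1'\pm U_2'|/\sqrt2$ and $A_n=o(B_n)$, so $a_i\ge cB_n$ for $|y|\ge1/B_n$. On $|y|\le1/B_n$, substitute $t=U_1'(s)\pm U_2'(y)$. Uniformly in $s$,
\[
\int\frac{d\mu_n}{a_i}\le\frac C{B_n}+\frac C{B_n}\int_{|t|\le CB_n}\frac{dt}{\gamma+|t|}\le\frac{C\log B_n}{B_n}.
\]
Fix a nonzero $\eta\in C_c^\infty(0,1)$, and $\zeta\in C_c^\infty(-1,1)$ equal to one on $[-1/2,1/2]$. Take
\[
g=h_1=h_2=e^{U_1(s)/2}\eta(s-R_n)\zeta(y).
\]
Then $|\nabla g|^2\le CA_n^2e^{U_1}$, so
\[
\frac{\cI(g,h)}{\int g^2d\pi}\le\frac{CA_n^2\log B_n}{B_n}\longrightarrow0,
\]
because $\beta>2(p-1)$. The mass of the rectangle tends to zero, so $\Var_\pi(g)/\int g^2d\pi\to1$. Hence $C_*=\infty$, and Theorem \ref{main} gives the last assertion. \qed

\section{Proof of Theorem \ref{smooth}}

\textbf{Lower bound.} With all $h_i=g$ we have $\cI(g,h)\le(2\gamma d)^{-1}\int|\nabla g|^2d\pi$. Lemma \ref{lower} gives $C_P\le4\trel/(\gamma d)$.

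\medskip\noindent\textbf{Upper bound.} Assume $C_P<\infty$. We use the Poisson equation and Bochner's identity, as is customary in hypocoercivity \cite{ADNR,LW}. The hypotheses bound the Hessian, and $\pi$ has all moments. Integration by parts gives $\int(x_1-\pi(x_1))\partial_1U\,d\pi=1$ and $\|\partial_1U\|^2=\pi(\partial_{11}U)\le L$. Hence $LC_P\ge1$.

Let $u\in C_c^\infty(\R^d)$, $\phi_i=\partial_iu$, $F_i=\partial_i^*\phi_i$ and $F=\sum_iF_i$, normalised so that $\|F\|=1$. From $\|\nabla u\|^2=\langle F,u-\pi(u)\rangle$ we get $\sum_i\|\phi_i\|^2\le C_P$. The identities
\[
\|F\|^2=\sum_{i,j}\|\partial_{ij}u\|^2+\int\langle\nabla u,\nabla^2U\,\nabla u\rangle d\pi,\qquad
\|F_i\|^2=\|\partial_i\phi_i\|^2+\int\phi_i^2\,\partial_{ii}U\,d\pi
\]
give $\sum_i\|\partial_i\phi_i\|^2\le2LC_P$ and $\sum_i\|F_i\|^2\le3LC_P$. Since $\phi_i\partial_iU=F_i+\partial_i\phi_i$, it follows that $\sum_i\int|\partial_iU|\phi_i^2d\pi\le4\sqrt L\,C_P$. Therefore
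\[
\sum_i\int\Big(\frac{F_i^2}{a_i}+a_i\phi_i^2\Big)d\pi\le C_P\Big(\frac{3L}{2\gamma}+4\sqrt L+2\gamma\Big)\le K,\qquad K=\frac{2C_P(\gamma+\sqrt L)^2}\gamma .
\]
For $g,h$ as in \eqref{P},
\[
\langle g,F\rangle=\sum_i\big(\langle g-h_i,F_i\rangle+\langle\partial_ih_i,\phi_i\rangle\big)\le\sqrt{d\,K\,\cI(g,h)} .
\]
The operator $\sum_i\partial_i^*\partial_i$ is essentially self-adjoint on $C_c^\infty$ \cite{Wie}, and its kernel consists of the constants. So the functions $F$ are dense in the unit sphere of the mean-zero subspace of $L^2(\pi)$. Thus $C_*\le dK$, and \eqref{rate} gives the upper bound.

\medskip\noindent\textbf{Gaussian targets.} Here $L=1$, $C_P=1/m_A$ and $m_A\le1$, which gives the bound for $\gamma=1$. For the lower bound, centre $\pi$ and let $\xi$ be a unit eigenvector of $A$ for $m_A$. Take $g=\langle\xi,x\rangle$ and $h_i=g-\xi_i\partial_iU$. Lemma \ref{lower} extends to these functions on multiplying them by $\chi_n$ and letting $n\to\infty$. Each $\partial_iU$ is standard normal, with covariance $\xi_i$ with $g$, and $\partial_ih_i=0$. Hence
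\[
\Var_\rho(h)=\frac1{m_A}-\frac1d\ge\frac1{2m_A},\qquad \cI(g,h)=\frac{\mathbb E|N|^3+2\gamma}d\le\frac{2(1+\gamma)}d .
\]
So $\trel\ge d/(32m_A(1+\gamma))$, which proves the claim for $\gamma\le1/8$. For $\gamma\ge1/8$ it follows from $\trel\ge\gamma d/(4m_A)$. \qed

\end{document}
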